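\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Macroscopic Information Makes a Linearized Mixed Platoon String Stable to Leader Disturbances with a Vanishing Fraction of Automated Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many vehicles of a linearized platoon of length $N$ must be automated so that the peak speed and gap errors caused by the leader are bounded independently of $N$. For every $\eta>0$, we show that $O(N^{1/2+\eta})$ suitably placed automated vehicles suffice. Each uses its predecessor's speed and exact mean gaps over a fixed number of windows ahead. Each has bounded gains and a constant steady-state spacing. The human drivers may be string unstable, heterogeneous and unknown within a prescribed class. For identical drivers that amplify long waves, the exponent $1/2$ is optimal over all control laws. For these drivers, linear time-invariant laws with bounded gains that look $R$ vehicles ahead also need order $N/R$ automated vehicles. With driver noise of small amplitude $\delta$, the optimal penetration rate of long platoons under linear look-ahead laws has order $1/\log(1/\delta)$.
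\end{abstract}

\section{Introduction}

String Stability requires that perturbations stay bounded along a platoon, whatever its length \cite{SH}. Mirabilio, Iovine, De Santis, Di Benedetto and Pola \cite{M1} proposed to obtain it with \emph{mesoscopic} controllers, which add a few aggregate quantities of the traffic ahead to a car-following law. Their simulations show vehicles anticipating a perturbation. They suggest that a spacing policy which changes only during transients can save road space, and they name mixed traffic as the next step. In \cite{M1} every vehicle is automated, and the aggregate term is treated as a perturbation that an already stable loop tolerates. Disturbances and sampling were added in \cite{M2,MI}. This leaves open whether macroscopic information can achieve something that short-range information cannot.

Mixed traffic gives this question a precise form: how many automated vehicles are needed among string unstable human drivers? One vehicle can stabilize a ring of given length \cite{Stern,Zheng}, but this gives no bound that is uniform in the length \cite{Giam}. For fixed controller structures, the required penetration rate is studied in \cite{Wu,BT1,BT2}. In such a setting, \cite{Molnar} concludes that the rate cannot be arbitrarily small. Long-range communication is known to help \cite{Ge,Molnar}, although in \cite{Guo} a lower rate is still paid for with longer headways. Downstream averages are used for speed harmonization in \cite{Fu}.

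We show that macroscopic information brings the required rate down to zero, while gaps and controller gains stay bounded. The setting is a linearized platoon of $N$ followers, excited by its leader, in which the designer places $M$ automated vehicles. The main results are as follows.
\begin{enumerate}
\item For every $\eta>0$ and every large enough look-ahead range $R\le\infty$, a linear mesoscopic controller gives peak-to-peak String Stability with
\[
M=O\big(N^{1/2+\eta}+N/R\big).
\]
It needs exact measurements, but only three a priori bounds on the drivers, who may all be different (Theorem~\ref{thm:main}).
\item For identical drivers that amplify long waves, every control law needs $M\ge c\sqrt N$ (Theorem~\ref{thm:sqrt}).
\item For the same drivers, every linear time-invariant (LTI) look-ahead law with range $R$ and bounded gains needs $M\ge cN/R$ (Theorem~\ref{thm:range}).
\end{enumerate}
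The bounds match up to a factor $N^\eta$, and up to a constant when $R\le N^{1/2-\eta}$. Theorem~\ref{thm:noise} determines the additional cost of driver noise.

The idea is the following. An automated vehicle that smooths its predecessor's speed falls behind, and this lag is its gap error. Information from far ahead is a preview, which can cancel the lag. However, the preview time depends on the unknown drivers. We construct a filter that smooths without lag for a whole interval of preview times. We then combine copies of it on nested windows, so that the gap error vanishes to any prescribed order at low frequency. Higher frequencies have already been removed by the automated vehicles ahead.

Some ingredients are classical. Theorem~\ref{thm:range} follows the use of Bode and Poisson integrals in \cite{Seiler,MB}; see \cite{FS} for a nonlinear impossibility result in fully automated chains. Attenuating the waves of several drivers through a long link is the principle of connected cruise control \cite{Ge}. The first step of our filter is a complementary filter in the spirit of the Smith predictor \cite{Smith}. The passage from frequency bounds to peak bounds is familiar from difference schemes \cite{Thomee}.

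Section~\ref{sec:model} gives the model and Section~\ref{sec:tools} the controller class. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:laws} presents the control law, whose proofs are in the Appendix. Section~\ref{sec:concl} concludes.

\vspace{0.2cm}
\textbf{Notation - } We write $s=\sigma+\ii\omega$ and $\br z=\min\{1,|z|\}$. A hat denotes the Laplace transform. The symbol $\|\cdot\|_\infty$ is the peak norm of a signal or the $H_\infty$ norm of a transfer function. Units are normalized. Positive constants $c,C$ may change from line to line and never depend on $N$ or $R$.

\section{Modeling and String Stability definitions}\label{sec:model}

\subsection{Mixed platoon modeling}

Vehicle $0$ is the leader and vehicles $1,\dots,N$ follow on one lane. Let $v_i$ be the deviation of the speed of vehicle $i$ from equilibrium, and $g_i$ that of the gap in front of it, so that
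\begin{equation}
\dot g_i=v_{i-1}-v_i .
\end{equation}
The followers start at equilibrium. Those in a set $\mathcal A$ of size $M$ are automated and obey $\dot v_i=u_i$. The others are human-driven and obey $\hat v_i=T_i(s)\hat v_{i-1}$.

\begin{assumption}\label{as:class}
There are $\sigma_0,C_0,h_->0$ such that every $T_i$ has a real impulse response, is analytic in $\Re s>-\sigma_0$, and satisfies there
\[
|T_i(s)|\le\frac{C_0}{1+|s|},\quad T_i(0)=1,\quad h_i:=-T_i'(0)\ge h_- .
\]
\end{assumption}

The number $h_i$ is the driver's time headway. By Cauchy's estimates and Taylor's formula, there are $h_+$ and $C_1$, depending only on $\sigma_0$ and $C_0$, such that $h_i\le h_+$ and
\begin{equation}\label{eq:T}
|T_i(s)e^{h_is}-1|\le C_1\br s^2,\qquad |\sigma|\le\sigma_0/2 .
\end{equation}

The next assumption is used only for lower bounds.

\begin{assumption}\label{as:unstable}
All drivers have the same transfer function $T$, and $|T(\ii\omega)|\ge e^{\varepsilon_0\omega^2}$ for $|\omega|\le\omega_0$, with $\varepsilon_0,\omega_0>0$.
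\end{assumption}

The usual linearized car-following models with reaction delay $t_d$ give
\[
T(s)=\frac{a_2s+a_1}{s^2e^{st_d}+(a_2+a_3)s+a_1},\qquad a_1,a_3>0 .
\]
Any compact set of individually stable parameters satisfies Assumption~\ref{as:class}. Assumption~\ref{as:unstable} is then the classical instability condition $2a_1>a_3^2+2a_2a_3$.

\subsection{String Stability definitions}

\begin{definition}\label{def:ss}
Let $\Gamma\ge1$. A platoon is $\Gamma$-String Stable if, for every bounded $v_0$ and every $1\le i\le N$,
\[
\|v_i\|_\infty\le\Gamma\|v_0\|_\infty,\qquad \|g_i\|_\infty\le\Gamma\|v_0\|_\infty .
\]
A family of platoons is String Stable if one $\Gamma$ serves for all $N$.
\end{definition}

The gap bound prevents an automated vehicle from absorbing the waves in an arbitrarily long buffer. As in the head-to-tail analysis of mixed traffic \cite{Ge}, the perturbation comes from the leader. The definitions in \cite{SH,M1} instead perturb every initial state.

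For LTI platoons we write $\hat v_i=W_i\hat v_0$ and $\hat g_i=E_i\hat v_0$. Peak gains dominate $H_\infty$ norms, so $\Gamma$-String Stability implies $\|W_i\|_\infty,\|E_i\|_\infty\le\Gamma$.

\section{Control tools}\label{sec:tools}

\subsection{Macroscopic information}

An automated vehicle has an \emph{LTI look-ahead law of range $R$ and gain $G\ge1$} if its closed-loop speed satisfies
\begin{equation}\label{eq:lti}
\hat v_i=\sum_{j=1}^{\min\{R,i\}}K_{ij}\hat v_{i-j},\qquad \sum_j\|K_{ij}\|_\infty\le G .
\end{equation}
For $j\ge2$, let
\[
\mu_{ij}=\frac1{j-1}\sum_{l=i-j+1}^{i-1}g_l .
\]
This is the deviation of the mean gap, or reciprocal density, over a window ahead. It is the windowed version of the mean used in \cite{M1}. Since $(j-1)\dot\mu_{ij}=v_{i-j}-v_{i-1}$, the speed prescribed by \eqref{eq:lti} is
\begin{equation}
\hat v_i^r=\Big(\sum_jK_{ij}\Big)\hat v_{i-1}+\sum_{j\ge2}(j-1)sK_{ij}\hat\mu_{ij}.
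\end{equation}
Each nonzero $K_{ij}$ with $j\ge2$ therefore uses one macroscopic variable. The gain bound refers to the total window length $(j-1)\mu_{ij}$. Our windows start at automated vehicles, so the human drivers need not communicate.

\subsection{Spacing policy}

Our laws satisfy $K_{i1}=1+O(s^2)$ and $K_{ij}=O(s^2)$, $j\ge2$, as $s\to0$. Also, $K_{i1}$ is strictly proper and the other $K_{ij}$ have relative degree at least two. Define the desired gap deviation $\rho_i$ by
\begin{equation}\label{eq:rho}
\hat\rho_i=\frac{1-\sum_jK_{ij}}{s}\,\hat v_{i-1}-\sum_{j\ge2}(j-1)K_{ij}\hat\mu_{ij},
\end{equation}
and apply
\begin{equation}
u_i=\dot v_i^r+2(v_i^r-v_i)+(g_i-\rho_i).
\end{equation}
All filters involved are stable and proper, so no acceleration is measured or transmitted. Since $\dot\rho_i=v_{i-1}-v_i^r$, the error $\chi=g_i-\rho_i$ obeys $\ddot\chi+2\dot\chi+\chi=0$. Hence \eqref{eq:lti} is realized exactly from equilibrium. The filters in \eqref{eq:rho} vanish at $s=0$. As in the variable policy of \cite{M1}, the steady-state spacing is thus the same at every speed.

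\section{Limits on String Stability in mixed traffic}\label{sec:lower}

In this section $n_i$ is the number of human drivers among vehicles $1,\dots,i$, and $n=n_N$. An automated vehicle has $\hat v_i=\hat v_{i-1}-s\hat g_i$. For identical drivers, it follows that
\begin{equation}\label{eq:tele}
\hat v_N=T^n\hat v_0-s\sum_{i\in\mathcal A}T^{n-n_i}\hat g_i .
\end{equation}

\begin{theorem}\label{thm:sqrt}
Let Assumptions \ref{as:class} and \ref{as:unstable} hold. For every $\Gamma$ there are $c,N_0>0$ such that every $\Gamma$-String Stable platoon with $N\ge N_0$ has $M\ge c\sqrt N$. The automated vehicles may use any control law, including nonlinear and centralized ones.
\end{theorem}

\begin{proof}
We may assume $n\ge N/2$. Take $v_0=\sin\omega t$ with $0<\omega\le\omega_0$. For $\sigma>0$ we have $\sigma|\hat v_N(s)|\le\Gamma$ and $\sigma|\hat g_i(s)|\le\Gamma$, while $\sigma|\hat v_0(s)|\to1/2$ as $\sigma\downarrow0$. Since $|T(\ii\omega)|\ge1$, \eqref{eq:tele} gives
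\[
\tfrac12\le\Gamma e^{-\varepsilon_0n\omega^2}+M\Gamma\omega .
\]
For large $N$ we can take $\omega^2=2\log(4\Gamma)/(\varepsilon_0N)$. The first term is then at most $1/4$, so $M\ge1/(4\Gamma\omega)$.
\end{proof}

\begin{theorem}\label{thm:range}
Let Assumptions \ref{as:class} and \ref{as:unstable} hold. For every $\Gamma$ and $G$ there are $c,N_0>0$ with the following property. If $N\ge N_0$, all automated vehicles have LTI look-ahead laws of finite range $R$ and gain $G$, and the platoon is $\Gamma$-String Stable, then $M\ge cN/R$.
\end{theorem}

\begin{proof}
Put $X=MR$. By Theorem~\ref{thm:sqrt}, $X\ge1$. It suffices to show $n\le CX$, so assume $n\ge2X$.

Each automated vehicle bypasses at most $R$ drivers. Induction along the platoon therefore gives $W_N=\sum_{l=0}^Xc_lT^{n-l}$, with $c_l\in H_\infty$ and $\sum_l\|c_l\|_\infty\le G^M$. Hence
\[
\Psi:=W_N/T^{n-X}\in H_\infty,\qquad\|\Psi\|_\infty\le(GC_0)^X .
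\]
By \eqref{eq:tele},
\[
\Xi:=\frac{T^X-\Psi}{s}=\sum_{i\in\mathcal A}T^{X-n_i}E_i .
\]
The second expression is bounded near $s=0$ and the first is bounded away from it, so $\Xi\in H_\infty$. Use the second expression for $|\omega|\le\omega_0$, where $1\le|T|\le e^{C_1\omega^2}$, and the first elsewhere. This gives, for almost every $\omega$,
\begin{align}
|\Xi(\ii\omega)|&\le\Gamma Xe^{CX\br\omega^2},\label{eq:Xi}\\
|\Psi(\ii\omega)|&\le(1+\Gamma X|\omega|)e^{CX\br\omega^2}.\label{eq:Psi}
\end{align}

Every $F\in H_\infty$ satisfies the Poisson--Jensen inequality \cite{Garnett}
\[
\log|F(\sigma)|\le\int_{\mathbb R}\log|F(\ii\omega)|\,\frac{\sigma\,d\omega}{\pi(\sigma^2+\omega^2)},\qquad\sigma>0 .
\]
The integral of $\br\omega^2$ against this kernel is at most $2\sigma$. Take $\sigma=\kappa_0/X$. By \eqref{eq:Xi}, $|\sigma\Xi(\sigma)|\le\kappa_0\Gamma e^{2C\kappa_0}$. Fix $\kappa_0\le1$, independently of $X$, so small that this is at most $1/4$ and $T(\sigma)^X\ge3/4$. Then $|\Psi(\sigma)|\ge1/2$.

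On $[\omega_0/2,\omega_0]$, which has Poisson measure at least $c\sigma$, we have
\[
|\Psi|\le\Gamma|T|^{-(n-X)}\le\Gamma e^{-\varepsilon_0\omega_0^2n/8}.
\]
The logarithm of the right side of \eqref{eq:Psi} is nonnegative. Its Poisson integral is bounded independently of $X$, as the substitution $\omega=\sigma y$ shows for the first factor. Applying the inequality to $\Psi$ gives $-\log2\le C-cn\sigma$. Thus $n\le CX$.
\end{proof}

In particular, within this class, information on a fixed number of predecessors forces a positive penetration rate.

\section{Mesoscopic Control Laws}\label{sec:laws}

Only Assumption~\ref{as:class} is used in the design. Fix an integer $p\ge2$, the number of macroscopic variables, and put
\[
\nu=2p+1,\qquad a=1-\frac1{2p}.
\]
The constants of the design depend only on $p,\sigma_0,C_0,h_-$.

\subsection{Filter properties}

The first filter neutralizes the amplification of up to $m$ drivers and is flat at low frequency. With $\lambda=e^{C_1}$, let
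\begin{equation}
B_m(s)=1-\big(1-(1+\lambda s)^{-m}\big)^\nu .
\end{equation}

\begin{lemma}\label{lem:B}
There is $C_2$ such that the following holds for all large $m$. If $P$ is a product of at most $m$ factors $T_i(s)e^{h_is}$, and $z=ms$ has $|\Re z|\le1$, then $|B_m(s)|\le C_2$ and
\[
|B_m(s)P(s)-1|\le C_2\big(\br z^\nu+\br z^2/m\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

The second filter combines a signal with a preview of unknown length $t$. It attenuates every nonzero frequency, yet its Taylor coefficients of order below $\nu$ do not depend on $t$.

\begin{lemma}\label{lem:ab}
There are stable real rational functions $\alpha,\beta$ and $c>0$ such that:
\begin{enumerate}
\item[(a)] $\alpha(z)=1+z^2+O(z^\nu)$ and $\beta(z)=O(z^\nu)$ as $z\to0$, and both are $O(|z|^{-\nu})$ as $z\to\infty$;
\item[(b)] for all real $x$ and all $t\in[h_-/4,h_+]$,
\[
|\alpha(\ii x)+\beta(\ii x)e^{\ii xt}|+C_2|\alpha(\ii x)|\br x^\nu\le1-c\br x^2 .
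\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:ab}.\end{proof}

\subsection{Control strategy for unknown drivers}

Let $\Lambda$ be a large integer, to be fixed by Lemma~\ref{lem:contr}. Put $L=\Lambda^{p-1}$ and $k_0=\Lambda^{2p}$. Given a range $R$ with $2L\Lambda^p\le R\le\infty$, set $\bar m=\lfloor R/(2L)\rfloor$ and
\begin{equation}
m_k=\min\{\lceil k^a\rceil,\bar m\},\quad D_k=m_k^{1/a},\quad\theta_k=D_k/m_k^2 .
\end{equation}

We describe one infinite platoon. Since no vehicle looks behind, its first $N$ followers form the platoon of length $N$. Let $i_0=0$ and let $i_k$ be the index of the $k$-th automated vehicle. \emph{Cluster $k$} consists of the drivers between $i_{k-1}$ and $i_k$. It may contain any number of drivers between $m_k/2$ and $m_k$.

For $k<k_0$, use $\hat v_{i_k}=\frac{1+2s}{(1+s)^2}\hat v_{i_k-1}$. For $k\ge k_0$, use
\begin{equation}\label{eq:law}
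\hat v_{i_k}=\sum_{j=0}^{p-1}w_j\pi_j\Big[\alpha(z_j)B_{m_k}(s)\hat v_{i_k-1}+\beta(z_j)\hat v_{i_{k-\Lambda^j}}\Big],
\end{equation}
where $w_0=1$, $w_j=1-\theta_k$ for $j\ge1$, and
\[
z_j=\Lambda^jm_ks,\qquad\pi_j=\prod_{l=0}^{j-1}(-z_l^2).
\]
Term $j$ uses the mean gap over the last $\Lambda^j$ clusters. At low frequency $\pi_j\alpha(z_j)$ is close to $\pi_j-\pi_{j+1}$, so the sum telescopes. The small weight $\theta_k$ leaves enough damping to overcome the drivers' amplification of long waves.

To analyze \eqref{eq:law}, we remove the travel time of the waves. Let $\tau_k$ be the sum of $h_i$ over clusters $1,\dots,k$. Put $Y_k=e^{s\tau_k}W_{i_k}$, and let $P_k$ be the product of $T_ie^{h_is}$ over cluster $k$. For $k\ge k_0$,
\begin{equation}\label{eq:rec}
\begin{split}
Y_k=\sum_{j=0}^{p-1}w_j\pi_j\Big[&\alpha(z_j)B_{m_k}P_kY_{k-1}\\[-4pt]
&+\beta(z_j)e^{z_jt_{kj}}Y_{k-\Lambda^j}\Big],
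\end{split}
\end{equation}
where $t_{kj}=(\tau_k-\tau_{k-\Lambda^j})/(\Lambda^jm_k)$. Since $m_l\ge m_k/2$ for $l\ge k/2$, we have $t_{kj}\in[h_-/4,h_+]$.

\begin{lemma}\label{lem:contr}
If $\Lambda$ is large enough, there are $\kappa,c,C>0$ with the following property. Let $k\ge2k_0$ and $|\sigma|\le\kappa/D_k$. Let $(Y_l)$ be any sequence that satisfies \eqref{eq:rec} at the indices $k-L+1,\dots,k$, and put $Z=\max_{1\le l\le2L}|Y_{k-l}|$. Then
\begin{align}
|Y_k|&\le\exp\big(CD_k\sigma^2-c\min\{1,D_k\omega^2\}\big)Z,\label{eq:contr}\\
|Y_k-Y_{k-1}|&\le C|s|\big(1+D_k\br s\big)^{2p-1}Z.\label{eq:incr}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:contr}.\end{proof}

\begin{theorem}\label{thm:main}
Fix $p\ge2$ and the constants of Assumption~\ref{as:class}. There are $\Gamma,G,C,\lambda_0$ such that the design above has the following properties, for every $R\in[2L\Lambda^p,\infty]$, every $N$ and every choice of drivers satisfying Assumption~\ref{as:class}.
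\begin{enumerate}
\item[(i)] The number of automated vehicles satisfies
\[
M\le C\big(N^{2p/(4p-1)}+N/R\big).
\]
\item[(ii)] Each has an LTI look-ahead law of range $R$ and gain $G$, with at most $p$ macroscopic variables and constant steady-state spacing.
\item[(iii)] The platoon is $\Gamma$-String Stable, and $\|u_i\|_\infty\le\Gamma\|v_0\|_\infty$ for $i\in\mathcal A$.
\item[(iv)] If one more automated vehicle, with speed $\hat v_0/(1+\lambda_0s)$, is inserted directly behind the leader, then also $\|W_i\|_\infty\le1$ for every $i$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The exponent in (i) is $4/7$ for $p=2$ and tends to $1/2$ as $p$ grows. Part (iv) is the usual head-to-tail criterion. It holds at every vehicle, at the price of a single fixed time headway $\lambda_0$.

\subsection{Control strategy for noisy drivers}

A perturbation created inside a cluster grows until it meets an automated vehicle. To measure this effect, let
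\[
\hat v_i=T_i\hat v_{i-1}+\delta S_i\hat\xi_i
\]
for the drivers, where the $\xi_i$ are independent unit white noises. We assume that $S_i$ is stable and $|S_i(\ii\omega)|\le C_0|\omega|/(1+\omega^2)$. This is the form produced by acceleration noise in the models of Section~\ref{sec:model}.

\begin{theorem}\label{thm:noise}
Let Assumption~\ref{as:class} hold and let $v_0=0$.
\begin{enumerate}
\item[(i)] For the design of Theorem~\ref{thm:main} with finite $R$, every speed and gap has stationary variance at most $\delta^2e^{CR}$, for all $N$.
\item[(ii)] Suppose also that Assumption~\ref{as:unstable} holds, that all $S_i$ equal one $S\not\equiv0$, and that $0<\delta\le1/2$. If LTI look-ahead laws of any range and gain keep all speed variances at most $1$, then $M+1\ge cN/\log(1/\delta)$, where $c$ depends only on $T$ and $S$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

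For small $\delta$, take $R=\lfloor C^{-1}\log(1/\delta)\rfloor$ in (i). The variances are then at most $\delta$, the constant $\Gamma$ is unchanged, and the penetration rate of long platoons is $O(1/\log(1/\delta))$. By (ii) this order is optimal. With fixed range and gain, Theorem~\ref{thm:range} keeps the rate away from zero however small the noise is.

\section{Conclusion}\label{sec:concl}

For a linearized platoon excited by its leader, a few exact mean gaps reduce the number of automated vehicles needed for String Stability to $O(N^{1/2+\eta})$. No driver has to be identified, and no steady-state headway is added. For drivers that amplify long waves, no control law improves the exponent $1/2$, and LTI look-ahead laws of bounded range and gain need order $N$ vehicles. This gives a quantitative form to the anticipation observed in \cite{M1}.

The results are asymptotic. The constants are not optimized and grow with $p$, the order of the filters grows with the cluster size, and the automated vehicles must be denser near the head. We do not know whether the factor $N^\eta$ can be removed for unknown drivers. Nonlinear drivers, measurement errors and communication delays are not treated.

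\appendix

\subsection{Proof of Lemma \ref{lem:B}}\label{app:B}

Put $Q=(1+\lambda s)^{-m}$, so that $B_m=Q\sum_{l=0}^{\nu-1}(1-Q)^l$. Take $m\ge\max\{2\lambda,2/\sigma_0\}$ and $|\sigma|\le1/m$. By \eqref{eq:T},
\begin{equation}\label{eq:P}
|P-1|\le e^{C_1m\br s^2}-1,\qquad|P|\le e^{C_1m\br s^2}.
\end{equation}
Convexity gives $e^{2C_1\br\omega^2}\le1+\lambda^2\omega^2$. Hence
\[
|1+\lambda s|\ge(1-\lambda|\sigma|)\,|1+\ii\lambda\omega|\ge(1-\lambda/m)e^{C_1\br\omega^2}.
\]
Since $\br s^2\le\sigma^2+\br\omega^2$, the functions $Q$ and $QP$ are bounded uniformly in $m$. So are $B_m$ and $B_mP$, which settles the case $|z|\ge1$.

For $|z|\le1$ we have $1-Q=O(|z|)$, so $B_m-1=O(|z|^\nu)$. Also $P-1=O(|z|^2/m)$ by \eqref{eq:P}. \qed

\subsection{Proof of Lemma \ref{lem:ab}}\label{app:ab}

Put $t_0=h_-/8$, so that $t-t_0\ge t_0$. All estimates below are uniform in $t\in[h_-/4,h_+]$.

\emph{Step 1: attenuation.} Let $A(z)=(1+t_0z/\nu)^{-\nu}$. Then $|A(\ii x)|\le1-2c_1\br x^2$ for some $c_1>0$. For a parameter $b>0$, set
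\[
\alpha_0=\frac A{1+bz},\quad\beta_0=(1-\alpha_0)A,\quad f_0=\alpha_0+\beta_0e^{zt}.
\]
With $r=e^{-zt}-A$, we have $f_0=Ae^{zt}\big(1+r/(1+bz)\big)$. At $z=\ii x$,
\[
\Big|1+\frac r{1+\ii bx}\Big|^2=1+\frac{2\Re r+|r|^2+2bx\Im r}{1+b^2x^2}.
\]
Here $r=-\ii(t-t_0)x+O(x^2)$. So there is $x_0\in(0,1)$, independent of $b$, such that $x\Im r\le-t_0x^2/2$ and $2\Re r+|r|^2\le Cx^2$ for $|x|\le x_0$. For large $b$ this gives $|f_0|\le|A|$ on $|x|\le x_0$.

For $|x|\ge x_0$ we have $|f_0|\le|A|+2/(bx_0)$. For all $x$, $|\alpha_0|\br x^\nu\le\br x^2/b$. Fix $b$ so large that $(\alpha_0,\beta_0)$ satisfies (b) with $c=c_1$. Near $z=0$,
\begin{equation}\label{eq:f0}
f_0-1=(1-\alpha_0)(Ae^{zt}-1)=\zeta_tz^2+O(z^3),
\end{equation}
where $\zeta_t=(b+t_0)(t-t_0)$ ranges over a compact subset of $(0,\infty)$.

\emph{Step 2: an almost real transition.} Let
\[
\varphi_0(z)=(1+z)^{-2\nu-1}\sum_{l=0}^{\nu-1}\binom{2\nu+1}{l}z^l .
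\]
It is $1+O(z^\nu)$ at zero and $O(|z|^{-\nu-2})$ at infinity. The same holds for $\varphi(z)=J^{-1}\sum_{l=1}^J\varphi_0(2^lz)$.

The value $\varphi_0(\ii x)$ differs from the indicator of $|x|\le1$ by at most $C\min\{|x|,1/|x|\}$. These errors have a bounded sum over dyadic scales. Thus $\varphi(\ii x)$ is always within $C/J$ of the real interval $[0,1]$. Fix $J$ so large that, for some $c_2>0$ and all $x$ and $t$,
\begin{equation}\label{eq:phi}
\Re\big[(1-\varphi(\ii x))\zeta_t+\varphi(\ii x)\big]\ge c_2 .
\end{equation}

\emph{Step 3: flatness.} For a parameter $\ell\ge1$, put $\psi(z)=\varphi(\ell z)$ and
\[
\alpha=(1-\psi)\alpha_0+\psi\,(1+z^2),\qquad\beta=(1-\psi)\beta_0 .
\]
These functions satisfy (a). By \eqref{eq:f0}, at $z=\ii x$ with $|x|\le1$,
\[
\alpha+\beta e^{zt}=1-x^2\big[(1-\psi)\zeta_t+\psi\big]+O(|x|^3),
\]
and $|\alpha||x|^\nu=O(|x|^3)$, uniformly in $\ell$. By \eqref{eq:phi}, (b) holds with $c=c_2/2$ for $|x|\le x_*$, where $x_*>0$ does not depend on $\ell$. On $|x|\ge x_*$, the pair $(\alpha,\beta)$ converges uniformly to $(\alpha_0,\beta_0)$ as $\ell\to\infty$. So (b) holds there with $c=c_1/2$ for large $\ell$. \qed

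\subsection{Proof of Lemma \ref{lem:contr}}\label{app:contr}

Put $\varepsilon=\Lambda^{-1/3}$. In Steps 1 and 2, the constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\Lambda$.

For $k\ge k_0$, abbreviate $m=m_k$, $D=D_k$, $\theta=\theta_k$ and $z=ms$. Then $m\ge\Lambda^p$. For large $\Lambda$, Lemma~\ref{lem:B} applies, $\theta\le1/2$, and $\theta m=m^{1/(2p-1)}\ge1/\varepsilon$. For $x\ge0$, define
\[
H(x)=\prod_{j=0}^{p-1}\br{\Lambda^jx}^2,\qquad\Phi(x)=\theta\br x^2+H(x).
\]
These functions are nondecreasing, and $\Phi(2x)\le4^p\Phi(x)$.

Let $\mathbf b(s)\in\mathbb C^L$ be the vector of coefficients of $Y_{k-1},\dots,Y_{k-L}$ in \eqref{eq:rec}. We use the $\ell^1$ norm and the unit vectors $\mathbf e_l$.

\emph{Step 1: one scale dominates.} Fix $d\in(0,1]$ such that $\alpha,\beta$ have no poles with real part at least $-d$. Suppose $|\Re z|\le d/L$, so that $|\Re z_j|\le d$ for all $j$. Put $x=|z|$ and $x_j=|z_j|$.

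Let $q$ be the least $j\le p-1$ with $x_j\ge\varepsilon^2$, and let $q=p-1$ if there is none. Then $x_j<\varepsilon^2$ for $j<q$ and $x_j\ge1/\varepsilon$ for $j>q$. In particular,
\[
H=|\pi_q|\br{x_q}^2 .
\]

For $j>q$ we have $|\pi_j|\le Hx_j^{2p}$, and $\alpha(z_j),\beta(z_j)=O(x_j^{-\nu})$. As $B_mP_k$ is bounded, term $j$ contributes $O(\varepsilon H)$ to $\mathbf b$. If $q=0$, this gives
\begin{equation}\label{eq:q0}
\mathbf b=\big(\alpha(z)B_mP_k+\beta(z)e^{zt_{k0}}\big)\mathbf e_1+O(\varepsilon\Phi).
\end{equation}

Now let $q\ge1$. For $j<q$ we have $|\pi_j|x_j^{2p}\le H$, so Lemma~\ref{lem:ab}(a) gives
\[
\pi_j\alpha(z_j)=\pi_j-\pi_{j+1}+O(\varepsilon H),\quad\pi_j\beta(z_j)=O(\varepsilon H).
\]
Moreover $\sum_j|\pi_j\alpha(z_j)|\le C$. By Lemma~\ref{lem:B}, replacing $B_mP_k$ by $1$ therefore changes $\mathbf b$ by $O(x^\nu+x^2/m)=O(\varepsilon\Phi)$. Telescoping the terms with $j<q$, we obtain
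\begin{equation}\label{eq:q1}
\begin{split}
\mathbf b={}&\big[1+\theta z^2+(1-\theta)\pi_q(\alpha(z_q)-1)\big]\mathbf e_1\\
&+(1-\theta)\pi_q\beta(z_q)e^{z_qt_{kq}}\mathbf e_{\Lambda^q}+O(\varepsilon\Phi).
\end{split}
\end{equation}

We have $|\alpha(z_q)-1|+|\beta(z_q)|\le C\br{x_q}^2$. Together with Lemma~\ref{lem:B} when $q=0$, this gives in both cases
\begin{equation}\label{eq:size}
\|\mathbf b(s)-\mathbf e_1\|_1\le C\Phi(m|s|),\qquad m|\sigma|\le d/L .
\end{equation}

\emph{Step 2: contraction near the imaginary axis.} Put $\kappa=\varepsilon d/L$ and suppose $m|\sigma|\le\kappa\br{m\omega}$. If $\omega=0$, then $s=0$ and $\mathbf b=\mathbf e_1$, so let $\omega\ne0$. In this step $x$, $q$, $z_j$, $\pi_j$, $H$ and $\Phi$ are evaluated at $\ii\omega$.

Apply Schwarz's lemma and \eqref{eq:size} on the disc $|z-\ii m\omega|\le(d/L)\br{m\omega}$. This gives
\[
\|\mathbf b(s)-\mathbf b(\ii\omega)\|_1\le C\varepsilon\Phi .
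\]
So we may use \eqref{eq:q0} and \eqref{eq:q1}, evaluated at $\ii\omega$, for $\mathbf b(s)$.

If $q=0$, then $\br x^2\le\Phi\le2\br x^2$. Lemmas \ref{lem:B} and \ref{lem:ab}(b) give
\[
\|\mathbf b(s)\|_1\le1-c\Phi+C\varepsilon\Phi .
\]

If $q\ge1$, rewrite the recursion as
\begin{equation}\label{eq:sub}
Y_k=(1+\gamma)Y_{k-1}+b'\,(Y_{k-\Lambda^q}-Y_{k-1})+O(\varepsilon\Phi)Z,
\end{equation}
where $|b'|\le CH$ and
\[
\gamma=-\theta x^2+(1-\theta)\pi_q\big[\alpha(z_q)+\beta(z_q)e^{z_qt_{kq}}-1\big].
\]
On the imaginary axis $\pi_q>0$. Lemma~\ref{lem:ab}(b) therefore gives $\Re\gamma\le-c\Phi$. Also $|\gamma|\le C\Phi$ and $\Phi\le2x^2\le2\varepsilon$. Hence $|1+\gamma|\le1-c\Phi+C\varepsilon\Phi$.

For $k-L<l<k$ we have $l\ge k_0$, $m/2\le m_l\le m$ and $\theta_l\le4\theta$. Also $|s|\le2|\omega|$. So \eqref{eq:size} at index $l$ gives $|Y_l-Y_{l-1}|\le C\Phi Z$. The middle term of \eqref{eq:sub} is thus at most $C\Lambda^qH\Phi Z$. It is small because
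\[
\Lambda^qH\le\Lambda^qx^2=x\,x_q\le\varepsilon^2\cdot\Lambda\varepsilon^2=\varepsilon .
\]

In both cases $|Y_k|\le(1-c\Phi+C\varepsilon\Phi)Z$. We now fix $\Lambda$ so large that $C\varepsilon\le c/2$. From here on, constants may depend on $\Lambda$.

\emph{Step 3: conclusion.} Let $|\sigma|\le\kappa/D$, so that $m|\sigma|\le\kappa$. If Step 2 does not apply, then $|\omega|\le|\sigma|/\kappa$. In that case both $\Phi(m|s|)$ and $\Phi(m|\omega|)$ are at most $C\Phi(m|\sigma|)$, and we use \eqref{eq:size}. In all cases,
\[
|Y_k|\le\exp\big(C\Phi(m|\sigma|)-c\Phi(m|\omega|)\big)Z .
\]
Since $\theta m^2=D$ and $m^{2p}=D^{2p-1}$, for every $r\ge0$,
\[
\min\{1,Dr^2\}\le\Phi(mr)\le Dr^2+CD^{2p-1}r^{2p}.
\]
As $D|\sigma|\le1$, this proves \eqref{eq:contr}.

With \eqref{eq:size}, the same upper bound proves \eqref{eq:incr} for $|s|\le1$. For $|s|\ge1$, use $\Phi\le2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

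\emph{Part (i).} We have $\sum_{k\le M}m_k\le2N$. At most $2N/\bar m$ of these indices have $m_k=\bar m$. The others form an initial segment on which $m_k\ge k^a$, so there are at most $CN^{1/(1+a)}$ of them. Finally, $1/(1+a)=2p/(4p-1)$.

\emph{Part (ii).} The range is at most $L(\bar m+1)\le R$. The functions $\pi_j\alpha(z_j)$ and $\pi_j\beta(z_j)$ are fixed stable rational functions of $m_ks$, of relative degree at least three. Also $\|B_m\|_\infty\le1+2^\nu$. This bounds the gain. The conditions at $s=0$ in Section~\ref{sec:tools} follow from Lemma~\ref{lem:ab}(a) and $B_m=1+O(s^\nu)$. The law for $k<k_0$ has the required properties by inspection.

\emph{Part (iii).} We use the following fact. Let $F=\hat f$ be analytic and $O(1/|s|)$ on $\Re s\ge-\sigma_*$, with $\sigma_*>0$, and let $\tau$ be real. By the Cauchy--Schwarz inequality and the Paley--Wiener and Plancherel theorems,
\begin{equation}\label{eq:L1}
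\begin{split}
\|f\|_{L^1}^2&\le\frac1{\sigma_*}\int|f(t)|^2e^{2\sigma_*|t-\tau|}dt\\
&\le\frac1{2\pi\sigma_*}\sum_{\sigma=\pm\sigma_*}\int|e^{s\tau}F(s)|^2d\omega .
\end{split}
\end{equation}
The peak gain of $F$ is at most $\|f\|_{L^1}$.

Let $\mathcal F_k$ be the set of transfer functions from $v_0$ to the speeds and gaps in cluster $k$, and to the speed, gap and acceleration of vehicle $i_k$. All $W_i$ equal $1$ at $s=0$, so the gap transfer functions have no pole there.

Let $k_1\ge8k_0$ be a large constant. For $k<k_1$, all members of $\mathcal F_k$ are bounded by $C/(1+|s|)$ on a fixed half-plane $\Re s\ge-c$, and \eqref{eq:L1} bounds their gains.

Fix $k\ge k_1$ and put
\[
\Omega=(kD_k)^{-1/2},\quad\sigma_*=\kappa\Omega/2,\quad y=\min\{k,\omega^2/\Omega^2\}.
\]
Since $D_k\le4k$, we have $1/(2k)\le\Omega\le2/D_k$ and $\sigma_*\le\kappa/D_k$. All members of $\mathcal F_k$ are analytic and $O(1/|s|)$ on $\Re s\ge-\sigma_*$, because $\sigma_*\le d/(Lm_k)$ and $k_1$ is large.

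Let $|\sigma|\le\sigma_*$ and $Z_l=\max_{0\le j<2L}|Y_{l-j}|$. Every $W_{i_l}$ with $l\ge1$ contains the factor $W_{i_1}$, which decays like $|s|^{-2}$. Hence $Z_{2k_0-1}\le C(1+|\omega|)^{-2}$.

For $2k_0\le l\le k$ we have $D_l\sigma^2\le1/k$, so \eqref{eq:contr} gives $Z_l\le e^{C/k}Z_{l-1}$. For $l\ge k/2$ we also have $D_l\ge D_k/4$. Each block of $2L$ consecutive steps in $[k/2,k]$ therefore multiplies $Z_l$ by at most
\[
\exp\big(C/k-c\min\{1,D_k\omega^2\}\big).
\]
There are at least $k/(8L)$ such blocks before index $k$. Consequently,
\begin{equation}\label{eq:env}
Z_{k-1},\,Z_k\le C(1+|\omega|)^{-2}e^{-cy}.
\end{equation}

Two further estimates transfer this bound to $\mathcal F_k$. The definition of $y$ gives
\begin{equation}\label{eq:absorb}
m_k\br s^2\le1+\frac{m_k}k\,y,\qquad D_k\br s\le C(1+y).
\end{equation}
Here $m_k/k\le2k^{a-1}$ is as small as we wish once $k_1$ is large. So the factors $e^{C_1m_k\br s^2}$ and $(1+D_k\br s)^{2p-1}$ can be absorbed in \eqref{eq:env}, at the price of halving $c$.

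After removal of its travel time, the speed of a driver in cluster $k$ is $Y_{k-1}$ times a product bounded by \eqref{eq:P}. The driver's gap is its predecessor's speed times the bounded function $(1-T_i)/s$. For the automated vehicle, the speed and acceleration correspond to $Y_k$ and $sY_k$, and the gap satisfies
\[
e^{s\tau_k}E_{i_k}=\frac{P_k-1}s\,Y_{k-1}-\frac{Y_k-Y_{k-1}}s .
\]
By \eqref{eq:P}, $|P_k-1|/|s|\le C_1D_k\br s\,e^{C_1m_k\br s^2}$. The last term is bounded by \eqref{eq:incr}. Thus every $F\in\mathcal F_k$ satisfies, for some real $\tau$,
\[
|e^{s\tau}F(s)|\le C(1+|\omega|)^{-1}e^{-cy},\qquad|\sigma|\le\sigma_* .
\]
The integral of the square of the right side is at most $C(\Omega+e^{-ck})\le C\Omega$. By \eqref{eq:L1}, $\|f\|_{L^1}^2\le C\Omega/\sigma_*\le C$. This bound does not depend on $k$, on $R$ or on the drivers.

\emph{Part (iv).} We claim that $|W_i(\ii\omega)|\le e^{C\br\omega^2}$ for all $i$. For the vehicles with $k<k_1$, the functions $W_i$ are uniformly bounded on a fixed strip, $W_i(0)=1$, and $|W_i(\ii\omega)|^2$ is even in $\omega$. This proves the claim for them.

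For $k\ge k_1$, repeat the iteration with $\sigma=0$. It gives $Z_{k-1},Z_k\le Z_{2k_0-1}e^{-cy}$, with no constant in front. The drivers of cluster $k$ add a factor at most $e^{C_1m_ky/k}\le e^{cy}$. The claim follows.

Taking $\lambda_0=e^C$ gives $|1+\ii\lambda_0\omega|\ge e^{C\br\omega^2}$, as in Appendix~\ref{app:B}. \qed

\subsection{Proof of Theorem \ref{thm:noise}}\label{app:noise}

\emph{Part (i).} Consider the frequency response to $\delta\xi_i$ for one driver $i$ in cluster $l$. It vanishes ahead of that driver and is at most $C^{\bar m}|S_i|$ at vehicle $i_l$. The normalized responses $Y_k$ obey the unforced recursion for $k>l$, and its coefficients are bounded.

After at most $2k_0+L$ steps, \eqref{eq:contr} applies with $\sigma=0$ and $D_k\ge1$. The response of each speed in cluster $k\ge l$, and that of vehicle $i_k$, is therefore at most
\[
C^{\bar m}|S_i(\ii\omega)|\,e^{-c(k-l)\br\omega^2}.
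\]
Each cluster has at most $\bar m$ drivers, and the noises are independent. Summing the squares over $l$ bounds every speed variance by
\[
\delta^2C^{\bar m}\int_{\mathbb R}\frac{\omega^2}{(1+\omega^2)^2\br\omega^2}\,d\omega\le\delta^2e^{CR}.
\]

A driver's gap is
\[
\hat g_i=\frac{1-T_i}s\,\hat v_{i-1}-\delta\frac{S_i}s\,\hat\xi_i ,
\]
where the first filter is bounded and the second is square integrable. The gap of an automated vehicle is obtained from at most $p+1$ speeds through the filters $(1-K_{i1})/s$ and $K_{ij}/s$. These have norm at most $C\bar m$. So the same bound holds for the gaps, with a larger $C$.

\emph{Part (ii).} Consider $m$ consecutive drivers. The noise of the first does not affect the vehicles ahead of it. By independence, the speed variance of the last is at least
\[
\frac{\delta^2}{2\pi}\int_{\omega_0/2}^{\omega_0}|T|^{2(m-1)}|S|^2\,d\omega\ge c\,\delta^2e^{cm}.
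\]
Hence $m\le C\log(1/\delta)$. The drivers form at most $M+1$ such runs, so $N\le C(M+1)\log(1/\delta)$. \qed

\end{document}
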